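# CONVEX PROGRAMMING – A RANDOMIZED DUAL ALGORITHM WITH O(n² log²(m/ε)) AUXILIARY PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithms of Dantzig [1] and Huard [2] learn about a concave program with $n$ variables and $m$ constraints only by maximizing its Lagrangian for chosen multipliers. We ask whether an algorithm of this kind can profit from $n$ being much smaller than $m$, although it never sees the variables.

Suppose that the domain is compact and convex, that the maximizations are exact, and that the multipliers range over a simplex on which the dual function varies by at most 1. We give a randomized algorithm which closes the gap in Dantzig's master program to $\varepsilon$ after an expected $O(n^2\log^2(m/\varepsilon))$ maximizations. Only maximizations are counted, and no smoothness or Lipschitz bound is used. The earlier bounds known to us for this setting grow at least linearly in $m$ or as a power of $1/\varepsilon$. For $m\ge n$ and $\varepsilon=1/2$, every such algorithm needs $\Omega(n+\sqrt{\log m})$ maximizations in the worst case, and Dantzig's rule can need $m$ when $n=2$.

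## I. Definitions–Properties

The three programs are numbered as in [2].

**PROBLEM 1:** Maximize $\phi_0(x)$ over $x\in X$, subject to $\phi_i(x)\ge0$, $i=1,\dots,m$.

**Assumption 1:** $X\subset\mathbb R^n$ is nonempty, compact and convex, the $\phi_i$ are finite concave functions on $\mathbb R^n$, and $m\ge\max(n,2)$.

Write $\phi=(\phi_1,\dots,\phi_m)$. The auxiliary program is

**PROBLEM 3:** For a given $\pi\ge0$, maximize $\psi(x,\pi)=\phi_0(x)+\pi\phi(x)$ over $x\in X$.

Let $\theta(\pi)$ be its optimal value, and fix $R>0$.

**PROBLEM 2:** Minimize $\theta(\pi)$ over $\Pi=\{\pi\ge0:\sum_i\pi_i\le R\}$.

**Assumption 2:** $\max_\Pi\theta-\min_\Pi\theta\le1$.

This only fixes the unit in which the accuracy $\varepsilon\in(0,1]$ is measured. It places no lower bound on the values of the $\phi_i$.

Put $f_0=\phi_0$, $f_i=\phi_0+R\phi_i$ and $f=(f_0,\dots,f_m)$. Let $\Delta$ be the unit simplex of $\mathbb R^{m+1}$. The relations $\pi_i=Rp_i$ identify $\Pi$ with $\Delta$ and give $\psi=p\cdot f(x)$. We write $\theta(p)$ accordingly, and $v=\min_\Delta\theta$.

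A *call* consists in solving Problem 3 exactly for a chosen $p\in\Delta$ and receiving the *column* $c=f(z)$ of an arbitrary maximizer $z$. This is the same information as the value $\theta(\pi)$ and the subgradient $\phi(z)$. A *dual algorithm* knows $n,m,R,\varepsilon$ and otherwise sees only columns.

After $k$ calls, with maximizers $z^j$ and columns $c^j$, let $U$ be the least value of $\theta$ found, and let

$$
\theta_k(p)=\max_{j\le k}p\cdot c^j,\qquad L=\min_\Delta\theta_k=\max_{y\in\operatorname{conv}\{c^j\}}\min_i y_i. \tag{1}
$$

The linear program (1) is Dantzig's master program, with the multipliers kept in $\Pi$. We have $L\le v\le U$, and by Assumption 2

$$
\theta_k\le\theta\le v+1\le U+1\quad\text{on }\Delta. \tag{2}
$$

The program is *solved to accuracy $\varepsilon$* when $U-L\le\varepsilon$.

To see what this gives for Problem 1, let $y=\sum\lambda_jc^j$ be optimal in (1) and put $\bar x=\sum\lambda_jz^j$. By concavity $f_i(\bar x)\ge v-\varepsilon$ for all $i$. Suppose that Problem 1 has a Kuhn–Tucker vector with sum at most $R-1$. Then its optimal value is $v$, and the largest violation $\xi\ge0$ at $\bar x$ satisfies

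$$
\phi_0(\bar x)-R\xi\ge v-\varepsilon,\qquad \phi_0(\bar x)-(R-1)\xi\le v.
$$

Hence $\xi\le\varepsilon$ and $\phi_0(\bar x)\ge v-\varepsilon$.

Our question is how many calls are needed when $n\ll m$. With affine constraints the columns lie in a space of dimension at most $n+2$. With concave constraints they can span $\mathbb R^{m+1}$ even when $n=1$. The four properties below take the place of low rank.

We use the constants

$$
d=n+1,\quad \delta=\frac\varepsilon4,\quad \sigma=\frac\delta{m+1},\quad \gamma=\frac{\delta\sigma}6,\quad \eta=\frac{\gamma\sigma}3. \tag{3}
$$

Our calls will be made in $\Delta'=\{p\in\Delta:p_i\ge\sigma\text{ for all }i\}$. This is a simplex with vertices $b^0,\dots,b^m$, where

$$
b^i\cdot y=(1-\delta)y_i+\delta\,u\cdot y
$$

and $u$ is the center of $\Delta$. A point of $\Delta'$ is *sparse* if it is a convex combination of at most $d$ of the $b^i$.

**THEOREM 1:** Every finite nonempty set $P\subset\Delta$ has a subset $B$ of at most $d$ points such that $\min_{\operatorname{conv}B}\theta=\min_{\operatorname{conv}P}\theta$.

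**PROOF:** This is the usual consequence of Helly's theorem. Let $w$ be the least of the numbers $\min_{\operatorname{conv}B}\theta$ with $|B|\le d$. By the minimax theorem, any $d$ or fewer of the convex sets $\{x\in X:p\cdot f(x)\ge w\}$, $p\in P$, have a common point. Therefore all of them have one, and $\theta\ge w$ on $\operatorname{conv}P$. ∎

**THEOREM 2:** For each $q\in\Delta'$ there is an affine map $\ell_q:\mathbb R^n\to\mathbb R^{m+1}$ such that

$$
\ell_q(x)\ge f(x),\qquad q\cdot\ell_q(x)\le\theta(q)\qquad(x\in X). \tag{4}
$$

If $\bar x=\sum\lambda_jx^j$ is a convex combination of points of $X$ and $y=\sum\lambda_jf(x^j)$, then in every component

$$
0\le\ell_q(\bar x)-y\le\frac{\theta(q)-q\cdot y}\sigma. \tag{5}
$$

**PROOF:** Let $z$ maximize $q\cdot f$ on $X$. By the optimality condition and the sum rule [3, Theorems 27.4 and 23.8], the $f_i$ have supergradients $a_i$ at $z$ with $\sum q_ia_i\cdot(x-z)\le0$ on $X$. The map with components $f_i(z)+a_i\cdot(x-z)$ satisfies (4).

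The vector $r=\ell_q(\bar x)-y=\sum\lambda_j(\ell_q(x^j)-f(x^j))$ is nonnegative, and $\sigma r_i\le q\cdot r\le\theta(q)-q\cdot y$. ∎

Theorem 1 does not apply to $\theta_k$, since the master program may have far more than $n$ variables. Nevertheless, once the sparse multipliers have been refuted to high accuracy, so have all the others.

**THEOREM 3:** Suppose that all calls were made in $\Delta'$ and that $\theta_k(p)\ge U-3\gamma$ for every sparse $p$. Then $U-L\le\varepsilon$.

**PROOF:** For $i=0,\dots,m$ define a convex subset of $\mathbb R^n$ by

$$
C_i=\Big\{\sum_j\lambda_jz^j:\ \lambda\ge0,\ \sum_j\lambda_j=1,\ b^i\cdot\sum_j\lambda_jc^j\ge U-3\gamma\Big\}.
$$

By the hypothesis and the minimax theorem, any $d$ of these sets meet. By Helly's theorem they have a common point $\bar x$. Thus for each $i$ there is a convex combination $y^i$ of the columns with $b^i\cdot y^i\ge U-3\gamma$, whose coefficients, applied to the $z^j$, give $\bar x$. We show that one of the $y^i$ nearly serves for all $i$.

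Let $q=\sum\alpha_ib^i$ minimize $\theta$ on $\Delta'$, so that $\theta(q)\le U$. Put $r^i=\ell_q(\bar x)-y^i\ge0$. By (4),

$$
\sum_i\alpha_i\,b^i\cdot r^i\le q\cdot\ell_q(\bar x)-(U-3\gamma)\le3\gamma.
$$

So $b^h\cdot r^h\le3\gamma$ for some $h$, and every component of $r^h$ is at most $3\gamma/\sigma=\delta/2$. Let $y=y^h$. Since $y=y^i+r^i-r^h$,

$$
b^i\cdot y\ge U-3\gamma-\delta/2\ge U-\delta\qquad\text{for all }i.
$$

By (2), $u\cdot y\le U+1$. It follows that $(1-\delta)(y_i-U)\ge-2\delta$, and hence $y_i\ge U-\varepsilon$ for all $i$. ∎

For the last property we need the net theorem [4]:

*Let $\mu$ be a probability distribution on a finite set, and let a family of subsets have Vapnik–Chervonenkis dimension at most $D$. For $N'\ge\max(D,8/\beta)$, the probability that $N'$ independent draws from $\mu$ miss some member of measure greater than $\beta$ is at most $2(2eN'/D)^D2^{-\beta N'/2}$.*

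We also use the standard fact that the sets $\{F<0\}$, with $F$ in a $D$-dimensional vector space of functions, form a family of dimension at most $D$.

Given $\beta\in(0,1/2]$, choose an integer $s$ with

$$
s\ge1+8/\beta,\qquad (es)^3\,2^{-\beta(s-1)/2}\le1/4. \tag{6}
$$

One can take $s=O(\beta^{-1}\log(1/\beta))$, and $s=128$ for $\beta=1/2$.

**THEOREM 4:** Let $\mu$ be a distribution on a finite subset of $\Delta'$. Draw $p^1,\dots,p^N$ independently from $\mu$, where $N=sd$, and let $w$ be the minimum of $\theta$ on their convex hull. With probability at least $1/2$, every $y\in\operatorname{conv}f(X)$ such that $p^a\cdot y\ge w-\eta$ for $a=1,\dots,N$ satisfies

$$
\mu\{p:\ p\cdot y<w-\eta-\eta/\sigma\}\le\beta. \tag{7}
$$

**PROOF:** For each $d$-tuple of points in the support of $\mu$, fix in advance a minimizer $q$ of $\theta$ on its convex hull, together with a map $\ell_q$.

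Take $I\subset\{1,\dots,N\}$ with $|I|=d$, and condition on the draws indexed by $I$. These determine $q$ and $\ell_q$. Consider the sets

$$
H_I(x,t)=\{p:\ p\cdot\ell_q(x)<t\},\qquad x\in\mathbb R^n,\ t\in\mathbb R.
$$

Because $\ell_q$ is affine, they form a family of dimension at most $n+2\le2d$. Call $I$ bad if the other $N-d$ draws miss one of these sets of measure greater than $\beta$. There are at most $(es)^d$ choices of $I$. By the net theorem and (6), the probability that some $I$ is bad is at most

$$
(es)^d\cdot2(es)^{2d}\,2^{-\beta(s-1)d/2}\le2\cdot4^{-d}\le1/2.
$$

Suppose that no $I$ is bad. By Theorem 1 we can choose $I$ so that $\theta(q)=w$. Let $y=\sum\lambda_jf(x^j)$ be as in the statement, and put $\bar x=\sum\lambda_jx^j$. Since $q$ is a convex combination of draws, $q\cdot y\ge\theta(q)-\eta$. Then (5) gives

$$
0\le\ell_q(\bar x)-y\le\eta/\sigma.
$$

By the left inequality no draw belongs to $H_I(\bar x,w-\eta)$, so this set has measure at most $\beta$. By the right inequality, every $p\in\Delta'$ outside it satisfies $p\cdot y\ge w-\eta-\eta/\sigma$. ∎

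The event in Theorem 4 covers all $y$ at once. It therefore does not matter how ties in Problem 3 are broken after the draws.

## II. The Algorithm

We keep a list of sparse multipliers which, judging from the known columns, might still improve on $U$. Each round solves Problem 2 over the convex hull of $O(n)$ random members of the list.

Let $K=\lceil d/\gamma\rceil$. Let $G$ be the set of points $\sum_i(k_i/K)b^i$, where the $k_i$ are nonnegative integers with sum $K$ and at most $d$ of them are nonzero. Then

$$
|G|\le\big((m+1)(K+1)\big)^d. \tag{8}
$$

Initially the list is $G$.

① Draw $p^1,\dots,p^N$ independently and uniformly from the list, with $N=128d$. Write $p(\alpha)=\sum_a\alpha_ap^a$, and let $\Lambda$ be the unit simplex of $\mathbb R^N$.

② Make a call at $p(\alpha^*)$, where $\alpha^*$ is the center of gravity of $\Lambda$. With the column $c$ obtained, replace $\Lambda$ by

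$$
\{\alpha\in\Lambda:\ p(\alpha)\cdot c\le p(\alpha^*)\cdot c\}.
$$

Let $U'$ be the least value of $\theta$ found in the present round. Repeat ② until

$$
\theta_k(p)\ge U'-\eta\qquad\text{for all }p\in\operatorname{conv}\{p^1,\dots,p^N\}. \tag{9}
$$

③ Delete from the list every $p$ such that $\theta_k(p)\ge U-\gamma$.

④ If the list is empty, solve the master program (1) and stop. Otherwise return to ①.

## III. Convergence

**THEOREM 5:** Under Assumptions 1 and 2, with exact calls and any choice of maximizers, the algorithm stops with probability 1. Whenever it stops, $U-L\le\varepsilon$. The expected number of calls is

$$
O\big(n^2\log^2(m/\varepsilon)\big),
$$

with an absolute constant.

**PROOF:** We bound the length of a round, then the number of rounds, and finally check the result.

*Length of a round.* Suppose that (9) still fails after $j$ calls of a round. Then $\theta_k(p(\alpha))<U'-\eta$ for some $\alpha$ in the unit simplex. Let $\alpha'=(1-\eta/2)\alpha+(\eta/2)\alpha''$, with $\alpha''$ arbitrary in that simplex. By convexity and (2),

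$$
\theta_k(p(\alpha'))<(1-\eta/2)(U'-\eta)+(\eta/2)(U'+1)\le U'.
$$

For each call of the round we have $p(\alpha^*)\cdot c=\theta(p(\alpha^*))\ge U'$. Thus $\alpha'$ satisfies every cut strictly. In particular each cut is a proper half-space, and $\Lambda$ retains at least the fraction $(\eta/2)^{N-1}$ of its initial volume.

By Grünbaum's theorem [5], a half-space bounded by a hyperplane through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Hence $(\eta/2)^{N-1}\le(1-1/e)^j$, and a round has at most

$$
3N\ln(2/\eta)=O\big(N\log(m/\varepsilon)\big) \tag{10}
$$

calls.

*Number of rounds.* Let $w$ be as in Theorem 4. At the end of ②, condition (9) gives $U'\ge w\ge U'-\eta\ge U-\eta$. By linear programming duality it also gives a convex combination $y$ of columns with

$$
p^a\cdot y\ge U'-\eta\ge w-\eta,\qquad a=1,\dots,N.
$$

Now $w-\eta-\eta/\sigma\ge U-3\eta/\sigma=U-\gamma$. By Theorem 4, whatever happened in earlier rounds, with probability at least $1/2$

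$$
\mu\{p:\ p\cdot y<U-\gamma\}\le\beta. \tag{11}
$$

Here $\mu$ is uniform on the list and $\beta=1/2$. Since $\theta_k(p)\ge p\cdot y$, step ③ then deletes at least half of the list. By (8), the expected number of rounds is at most

$$
2(1+\log_2|G|)=O\big(n\log(m/\varepsilon)\big).
$$

Together with (10), this proves the bound on the calls.

*The result.* During the algorithm $\theta_k$ can only increase and $U$ can only decrease. So at the end $\theta_k\ge U-\gamma$ on all of $G$.

Let $p=\sum\alpha_ib^i$ be sparse, and put $\rho=d/K\le\gamma$. The integers $k_i=\lceil(K-d)\alpha_i\rceil$ have sum at most $K$. Increase one of the positive ones until the sum is $K$. This defines a point $p'\in G$ with $k_i/K\ge(1-\rho)\alpha_i$ for all $i$. Hence $p'=(1-\rho)p+\rho p''$ for some $p''\in\Delta'$, and by (2)

$$
U-\gamma\le\theta_k(p')\le(1-\rho)\theta_k(p)+\rho(U+1).
$$

Thus $\theta_k(p)\ge U-(\gamma+\rho)/(1-\rho)\ge U-3\gamma$. Theorem 3 gives $U-L\le\varepsilon$. ∎

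## IV. REMARKS

**1) Earlier work.** If $\theta$ is treated as an arbitrary convex function, the method of centers of gravity takes $O(m\log(1/\varepsilon))$ calls. For deterministic methods and small $\varepsilon$ this order is optimal on that class [6]. Step ② is this method, and its stopping test is an accuracy certificate of the kind studied in [7].

Multiplicative weights take $O(W^2\varepsilon^{-2}\log m)$ calls when $|f_i|\le W$ on $X$ [8]. The width-independent bounds for resource sharing are at least linear in $m$ [9]. Klein and Young [10] prove a lower bound of order $\varepsilon^{-2}\log m$ in a range of parameters with many variables. Theorem 5 shows that, with few variables, the dependence on both $m$ and $1/\varepsilon$ can be polylogarithmic, with no dependence on $W$.

The closest idea is Clarkson's reduction of a program to small random subprograms [11]. It uses an exact, canonically chosen solution of each subprogram and tests the remaining constraints there. A dual algorithm has neither this solution nor these tests. It has a combination of columns, which only underestimates the constraint values at an approximate solution. Theorems 3 and 4 overcome this difficulty.

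Two other ideas are borrowed. Braverman, Kol, Moran and Saxena [12] enlarge a set by short convex combinations and then halve it repeatedly, in a communication problem with linear constraints. Carmon, Livni and Yehudayoff [13] control approximate solutions of sampled problems by splitting each function into a tangent plane and a remainder of fixed sign.

**2) A variant with a short list.** The list $G$ is exponentially large in $n$, and Theorem 5 makes no claim about arithmetic work. At the price of more calls, Clarkson's reweighting [11] replaces $G$ by $m+1$ weights.

Give each $b^i$ the weight 1 initially, and let $\mu$ be proportional to the current weights. Take $\beta=1/(2d)$ and $N=sd=O(d^2\log d)$, with $s$ as in (6). In each round draw $N$ points from $\mu$, carry out ②, and find $y$ as in Section III. Let

$$
V=\{b^i:\ b^i\cdot y<U-\gamma\}.
$$

If $\mu(V)\le\beta$, call the round successful and double the weights in $V$. Stop when $U-L\le\varepsilon$.

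**THEOREM 6:** Under the hypotheses of Theorem 5, the variant stops after an expected $O(n^3\log(2n)\log m\,\log(m/\varepsilon))$ calls.

**PROOF:** By (11), each round succeeds with conditional probability at least $1/2$. Suppose that the variant has not stopped after $t$ successful rounds. By Theorem 3, some sparse $p$ satisfies $\theta_k(p)<U-\gamma$.

The vector $y$ of every round so far satisfies $p\cdot y\le\theta_k(p)$, and $U$ has not increased since that round. So each set $V$ contained one of the at most $d$ vertices that make up $p$. One of these has therefore been doubled at least $t/d$ times. Comparing its weight with the total gives

$$
2^{t/d}\le(m+1)(1+\beta)^t\le(m+1)e^{t/(2d)}.
$$

Hence $t\le6d\ln(m+1)$, and (10) completes the proof. ∎

**3) On Dantzig's rule and on maximization.** In all the examples that follow, $R=1$ and $\phi_0=0$. The program is feasible and $\phi_i\le1$ on $X$. Thus $0\le\theta\le1$ and $v=0$.

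Let $X$ be a regular polygon in $\mathbb R^2$ with center $0$ and vertices $z^0,\dots,z^m$. Given numbers $\kappa_{ij}\le1$, let $\phi_i$ be the upper boundary of the convex hull of $(0,0)$ and the points $(z^j,\kappa_{ij})$. It is a minimum of finitely many affine functions, and so extends to $\mathbb R^2$. It satisfies $\phi_i(z^j)=\kappa_{ij}$ and $\phi_i(0)\ge0$.

*Dantzig's rule* makes the next call at a minimizer of $\theta_k$. Take $1\ge a_1>\dots>a_m>1/2$ and

$$
\kappa_{ij}=-a_i\ \ (j<i),\qquad \kappa_{ii}=1,\qquad \kappa_{ij}=0\ \ (j>i).
$$

Start with $z^0$, and suppose that $z^0,\dots,z^t$ have been generated, with $t<m$. Component $t+1$ of each of their columns is $-a_{t+1}$, and it is the unique least component of the last column. Hence $L=-a_{t+1}<-1/2$, and the only minimizer of $\theta_k$ puts all its weight on constraint $t+1$. The only maximizer in Problem 3 is then $z^{t+1}$. The rule therefore needs $m$ further calls for $\varepsilon=1/2$, whereas Theorem 5 gives $O(\log^2m)$.

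*A weaker auxiliary step*, which only returns some $z$ with $\psi(z,\pi)\ge v$, suffices for multiplicative weights. It cannot give Theorem 5. Take $\kappa_{ii}=1-m$ and $\kappa_{ij}=1$ for $j\ne i$. Answer $\pi$ with a vertex $z^j$, $j\ge1$, for which $\pi_j$ is least. Then

$$
\psi(z^j,\pi)=\sum_i\pi_i-m\pi_j\ge0=v.
$$

A convex combination of $k$ such columns has a component at most $1-m/k$. So $L\ge-1/2$ requires $k\ge2m/3$, although $n=2$.

**4) Lower bounds.** Neither $n$ nor $m$ can be removed from Theorem 5.

**THEOREM 7:** Let $\varepsilon=1/2$ and $m\ge\max(n,2)$. For every dual algorithm, randomized or not, there are a program satisfying Assumptions 1 and 2 and a choice of exact maximizers for which the expected number of calls needed to reach $U-L\le\varepsilon$ is $\Omega(n+\sqrt{\log m})$.

**PROOF:** It is enough to obtain each term separately. Unused constraints are taken to be identically zero, and unused variables are fixed at zero.

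*The term $n$.* Let $X$ be the unit simplex of $\mathbb R^n$, let $\phi_i=1-nx_i$ for $i\le n$, and always return a maximizing vertex. After $k$ calls, $L\le1-n/k$ and $U\ge0$. Hence $k\ge2n/3$ is necessary.

*The term $\sqrt{\log m}$.* Let $T\ge1$ be an integer and $X=[0,T+1]$. For $t=0,\dots,T$ put

$$
g(x)=1-\frac x{T+1},\qquad h_t(x)=3^{T-t}\big(2(x-t)-1\big),\qquad F_t=\min(g,h_0,\dots,h_t).
$$

These concave functions have the following properties.

(a) $F_t=g$ on $[t+1,T+1]$, since $h_0,\dots,h_t\ge1$ there. In particular $F_t(T+1)=0$.

(b) $F_j=F_t$ on $[0,t]$ for $j\ge t$, since $h_{j+1}(x)-h_j(x)=4\cdot3^{T-j-1}(j-x)$.

(c) $F_T\le-1$ on $[0,T]$, and all slopes of all the $F_t$ are at most $2\cdot3^T$.

Let $A=1+2(T+1)3^T$, $Q=2TA$ and $S_0=\{1,\dots,Q^T\}$. For $t=1,\dots,T$ choose $S_t$ uniformly among the subsets of $S_{t-1}$ of size $Q^{T-t}$. For $i\in S_0$ set $\phi_i=F_t$, where $t$ is the largest index with $i\in S_t$. Problem 3 returns its smallest maximizer. Write $\pi(S)=\sum_{i\in S}\pi_i$.

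By (a) and (c), $\psi(\cdot,\pi)$ is nonincreasing on $[t,T+1]$ whenever

$$
\pi(S_t)\le\pi(S_0)/A. \tag{12}
$$

In that case the smallest maximizer on $X$ is the smallest maximizer on $[0,t]$.

Consider a modified run in which call $t$ always returns the smallest maximizer on $[0,t]$. By (b), its column depends only on the multiplier and on $S_1,\dots,S_t$. So the multiplier $\pi$ of call $t$ depends only on $S_1,\dots,S_{t-1}$ and on the random choices of the algorithm. Given these, $\pi(S_t)$ has mean $\pi(S_0)/Q$. By Markov's inequality, (12) fails with probability at most $A/Q=1/(2T)$.

With probability at least $1/2$, therefore, the true and modified runs agree for $T$ calls, and all the points returned lie in $[0,T]$. By (c) we then have $L\le-1$, while $U\ge0$. Averaging over the sets $S_t$ gives a fixed program on which the expected number of calls is at least $T/2$. Finally $\log Q^T=O(T^2)$, so for large $m$ we can take $T$ of order $\sqrt{\log m}$. For bounded $m$ the first term suffices. ∎

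Theorems 5 and 7 leave a gap between $n$ and $n^2$, and between the powers of $\log m$. A similar gap in the dimension occurs in [12]. We also do not know whether a deterministic dual algorithm can attain the bound of Theorem 5.
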